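# A Counting Proof of Linear Independence for Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Lamperski states that, under a Fourier condition on the activation function, the neurons of a hidden layer are linearly independent for almost all weights and biases. This paper proves the theorem by counting dimensions. Translates of one neuron are independent, so at most $m-1$ values of its bias can place it in the span of $m-1$ other neurons. The proof covers every choice of non-zero weights. A separate argument shows that, for almost all weights, the Fourier condition can be replaced by the necessary condition that the activation is not a polynomial. The application to persistence of excitation is also recovered.**

## I. Introduction

Many methods in learning and adaptive control fix the hidden layer of a network

$$\psi(x)=c_0+\sum_{i=1}^m c_i\,\sigma(w_i^\top x+b_i)$$

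and estimate the coefficients $c_i$. The coefficients can be identified only if the neurons $\sigma(w_i^\top x+b_i)$ are linearly independent. Lamperski [1, Theorem 1] proved that they are, for almost all weights $w_i\in\mathbb R^n$ and biases $b_i\in\mathbb R$, for a class of activations that includes ReLUs, step functions, and sigmoids.

The main contribution of this paper is a simpler proof of that theorem. The proof in [1] transforms all $m$ neurons at once and uses a lemma on point evaluations to reduce the problem to invertibility of a matrix. It then selects generic frequencies, expands the determinant inductively, and applies the identity theorem for analytic functions. We replace these steps by the fact that a space of dimension $m-1$ cannot contain $m$ independent vectors. Neurons with different weights never have to be compared. The count also gives more: the weights need only be non-zero, and each new neuron has an explicitly bounded number of bad biases.

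The closest earlier idea is the Fourier argument for independence of the translates of one function. It is sketched for networks by Albertini, Sontag, and Maillot [2], and is classical in harmonic analysis [3]. Lemma 1 below is that argument, written out under the hypotheses of [1]. In [1], the result of [2] is noted as a special case of the theorem. Our observation is that independence of translates implies the general theorem. Choosing the parameters one at a time is also a standard device, as in the Schwartz–Zippel lemma [4].

Other independence results treat particular activations [5], [6] or classes of analytic activations [7]. Uniqueness theorems for sums of ridge functions [8] apply to pairwise non-parallel weights, and so do not reach the case $n=1$. We know of no proof of the full theorem other than the one in [1].

Section II proves the theorem and then extends it. Section III treats persistence of excitation, and Section IV concludes.

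*Notation:* Lebesgue measure is written $\mu$, and $j$ is the imaginary unit. The Schwartz space on $\mathbb R$ is $\mathcal S$, and $C_c^\infty(J)$ is the space of smooth functions with compact support in $J$. A neuron is written $g_{w,b}(x)=\sigma(w^\top x+b)$.

## II. Linear Independence of Neurons

### A. Activation Functions and Their Fourier Transforms

Throughout, $\sigma:\mathbb R\to\mathbb C$ is continuous almost everywhere and $|\sigma|$ is bounded by a polynomial. As in [1], functions that agree almost everywhere are identified, and independence is over $\mathbb C$. For $w\ne0$ and $N\subset\mathbb R$, taking $w^\top x$ as a coordinate shows that

$$\mu(N)=0\iff\mu\{x\in\mathbb R^n: w^\top x\in N\}=0. \tag{1}$$

For $f\in\mathcal S$, let $\hat f(t)=\int e^{-j2\pi t\omega}f(\omega)\,d\omega$. The Fourier transform of $\sigma$ is the generalized function defined by $\langle\hat\sigma,f\rangle=\int\sigma\hat f$. The remaining hypothesis of [1, Theorem 1] is the following.

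***Assumption 1:** There are an integer $r\ge1$ and a function $h$, continuous and non-zero almost everywhere, such that*

$$\int\sigma(t)\hat f(t)\,dt=\int h(\omega)f(\omega)\,d\omega \tag{2}$$

*whenever $f\in\mathcal S$ and $f(0)=\cdots=f^{(r-1)}(0)=0$.*

The final "$=0$" is not printed in [1]. We apply (2) only to functions that vanish near $0$, so both readings are covered.

### B. An Intermediate Result on Translates

***Lemma 1:** Let Assumption 1 hold. If $w\neq0$ and $\beta_1,\dots,\beta_k\in\mathbb R$ are distinct, then $g_{w,\beta_1},\dots,g_{w,\beta_k}$ are linearly independent.*

*Proof:* The function $h$ is continuous and non-zero at some point other than $0$. So there is an open interval $J$, with $0\notin J$, on which $h$ is bounded and never zero.

Say that $\sum_i v_ig_{w,\beta_i}=0$. By (1), $\sum_iv_i\sigma(t+\beta_i)=0$ for almost all $t$. Set $p(\omega)=\sum_iv_ie^{j2\pi\beta_i\omega}$. For $f\in C_c^\infty(J)$, the transform of $pf$ is $\sum_iv_i\hat f(t-\beta_i)$, so (2) gives

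$$\int_J hpf=\int\sigma(t)\sum_iv_i\hat f(t-\beta_i)\,dt=\int\Big(\sum_iv_i\sigma(t+\beta_i)\Big)\hat f(t)\,dt=0.$$

Since $f$ is arbitrary, $hp=0$ almost everywhere on $J$, and so $p=0$ on $J$. The exponentials in $p$, as functions on $J$, are eigenvectors of $d/d\omega$ with distinct eigenvalues. Thus all $v_i$ are zero. ∎

### C. Linear Independence of the Hidden Layer

We now prove [1, Theorem 1], with "almost all weights" strengthened to "all non-zero weights."

***Theorem 1:** Let Assumption 1 hold. For all non-zero $w_1,\dots,w_m\in\mathbb R^n$ and almost all $(b_1,\dots,b_m)\in\mathbb R^m$, the neurons $g_{w_1,b_1},\dots,g_{w_m,b_m}$ are linearly independent. They are also independent for almost all $(w_1,b_1,\dots,w_m,b_m)\in\mathbb R^{m(n+1)}$.*

*Proof:* Let $D_m$ be the set of parameters, with all $w_i\neq0$, for which the neurons are dependent. To use Fubini's theorem, we check that $D_m$ is a Borel set. It is the set on which the Gram matrix with entries

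$$\int_{\mathbb R^n}\overline{g_{w_i,b_i}(x)}\,g_{w_k,b_k}(x)\,e^{-\|x\|^2}dx$$

is singular. By (1), $\sigma$ is continuous at each $w_i^\top x+b_i$ for almost all $x$. Polynomial growth and dominated convergence then make the entries continuous in the parameters, as required.

Fix non-zero weights, and let $B_m\subset\mathbb R^m$ be the set of biases that give dependent neurons. We show that $\mu(B_m)=0$ by induction. Lemma 1 shows that $B_1$ is empty.

For $m\ge2$, fix $(b_1,\dots,b_{m-1})\notin B_{m-1}$ and set

$$V=\operatorname{span}\{g_{w_1,b_1},\dots,g_{w_{m-1},b_{m-1}}\}.$$

Then $(b_1,\dots,b_m)\in B_m$ exactly when $g_{w_m,b_m}\in V$. **This happens for at most $m-1$ values of $b_m$.** Indeed, by Lemma 1, $m$ such values would give $m$ independent vectors in $V$, whereas $\dim V=m-1$.

So $B_m$ has finite sections outside the null set $B_{m-1}$, and Fubini's theorem gives $\mu(B_m)=0$. Integrating over the weights gives $\mu(D_m)=0$. The parameters with some $w_i=0$ also form a null set. ∎

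This completes the proof of the theorem of [1]. The rest of the paper gives consequences and an extension.

***Remark 1:*** The count applies to quantized biases. Fix non-zero weights, and draw the biases independently and uniformly from any set of $K\ge m$ real numbers. Then the neurons are independent with probability at least $\prod_{k=1}^{m-1}(1-k/K)$. Equality holds when all weights are equal, since the biases must then be distinct.

***Remark 2:*** The constant term of the network can be included. Adjoining the function $1$ to $V$ raises the bound on the number of bad biases from $m-1$ to $m$, and the proof is otherwise the same.

### D. Removing the Fourier Condition

Without Assumption 1, some non-zero weights can be bad for every choice of biases. For example, any three translates of $\sin t$ are dependent. For almost all weights, however, a second dimension count determines exactly which activations work. The device of differentiating in the weight to produce powers of the input comes from the universal approximation theorem of Leshno, Lin, Pinkus, and Schocken [9].

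***Theorem 2:** Drop Assumption 1. Then $\mu(D_m)=0$ for every $m$ if and only if $\sigma$ is not almost everywhere equal to a polynomial.*

*Proof:* If $\sigma$ is a polynomial, then all neurons lie in one finite-dimensional space, and they are dependent for large $m$.

Conversely, let $m$ be the least integer with $\mu(D_m)>0$. (The proof that $D_m$ is Borel did not use Assumption 1.) By Fubini's theorem, there is a span $V$ of $d=m-1$ neurons that contains $g_{w,b}$ for a set of $(w,b)$ of positive measure. Polar coordinates in $w$ give a unit vector $u$ such that

$$E=\{(a,b): a>0,\ g_{au,b}\in V\}$$

has positive measure in the plane. By (1), the functions $t\mapsto\sigma(at+b)$ with $(a,b)\in E$ span a space $W$ of dimension at most $d$.

By the Lebesgue density theorem, $E$ has density $1$ at some point $(a_0,b_0)\in E$. Let $\rho(t)=\sigma^{(d)}(a_0t+b_0)$, where the derivative is distributional. We claim that $\rho,t\rho,\dots,t^d\rho\in W$.

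Take any $f\in C_c^\infty(\mathbb R)$ with $\int gf=0$ for all $g\in W$. The function

$$F(a,b)=\int\sigma(at+b)f(t)\,dt=\frac1a\int\sigma(s)f\Big(\frac{s-b}{a}\Big)ds$$

is smooth for $a>0$ and vanishes on $E$. All of its derivatives vanish at $(a_0,b_0)$. Otherwise, the lowest non-zero homogeneous term of its Taylor expansion would force $F\ne0$ on a small open sector with vertex $(a_0,b_0)$, contradicting density $1$. The chain rule for distributions now gives

$$\langle t^i\rho,f\rangle=\partial_a^i\partial_b^{d-i}F(a_0,b_0)=0,\qquad i=0,\dots,d.$$

A linear functional that vanishes on the common kernel of finitely many others lies in their span. Applying this to a basis of $W$ proves the claim.

In particular, $\rho$ is an ordinary function. Since $\dim W\le d$, the $d+1$ functions $t^i\rho$ are dependent, so $q\rho=0$ for a non-zero polynomial $q$. Hence $\rho=0$ almost everywhere. It follows that $\sigma^{(d)}=0$, and $\sigma$ is almost everywhere equal to a polynomial. ∎

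## III. Application to Persistence of Excitation

Assume now that $\sigma$ is real and Borel measurable, and let $\Phi=\begin{bmatrix}g_{w_1,b_1}&\cdots&g_{w_m,b_m}\end{bmatrix}^\top$. Persistence of excitation of a trajectory $x_t$ requires that, for some $T>0$, the matrices $\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt$ be bounded and positive definite, uniformly in $\tau\ge0$. The upper bound holds for every bounded trajectory.

In [1, Corollary 1], the lower bound is obtained for trajectories that traverse a line segment, by inspecting the evaluation points used in the proof of the main theorem. Here it follows from the statement of Theorem 1.

***Corollary 1:** Let Assumption 1 hold. Fix $y\in\mathbb R^n$, a unit vector $z$, and weights with $w_i^\top z\ne0$ for all $i$. For almost all biases, there are $L,\delta>0$ with the following property. If $x_t$ is Lipschitz with constant $c$, and moves along the line from $y-Lz$ to $y+Lz$ during some $[t_1,t_2]\subset[\tau,\tau+T]$, then*

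$$\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt\succeq\frac\delta cI.$$

*Proof:* The entries of $\alpha\mapsto\Phi(y+\alpha z)$ are scalar-input neurons with weights $w_i^\top z$ and biases $b_i+w_i^\top y$. By Theorem 1, they are independent for almost all biases. In that case, the null spaces of

$$G_L=\int_{-L}^L\Phi(y+\alpha z)\Phi(y+\alpha z)^\top d\alpha$$

decrease with $L$ and have trivial intersection. They are finite-dimensional, so one of them is trivial, and $G_L\succeq\delta I$ for some $L,\delta>0$.

Write $x_t=y+\alpha_tz$ on $[t_1,t_2]$, so that $|\dot\alpha_t|\le c$ almost everywhere. For $v\in\mathbb R^m$, a change of variables gives

$$c\int_\tau^{\tau+T}\big(v^\top\Phi(x_t)\big)^2dt\ge\int_{t_1}^{t_2}\big(v^\top\Phi(y+\alpha_tz)\big)^2\dot\alpha_t\,dt=v^\top G_Lv\ge\delta\|v\|^2.\qquad∎$$

## IV. Conclusion

Generic independence of a hidden layer follows from independence of the translates of a single neuron, a dimension count, and Fubini's theorem. This proves the theorem of [1] for all non-zero weights and gives a sharp bound for quantized biases. When the weights are also generic, polynomials are the only exceptions among almost everywhere continuous activations of polynomial growth. The arguments do not bound the smallest eigenvalue of the Gram matrix, which would be needed for explicit convergence rates in adaptive control.

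## References

[1] A. Lamperski, "Neural network independence properties with applications to adaptive control," in *IEEE Conference on Decision and Control (CDC)*, 2022, pp. 3365–3370.

[2] F. Albertini, E. D. Sontag, and V. Maillot, "Uniqueness of weights for neural networks," in *Artificial Neural Networks for Speech and Vision*, 1993, pp. 115–125.

[3] G. A. Edgar and J. M. Rosenblatt, "Difference equations over locally compact abelian groups," *Transactions of the American Mathematical Society*, vol. 253, pp. 273–289, 1979.

[4] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, vol. 27, no. 4, pp. 701–717, 1980.

[5] Y. Ito, "Nonlinearity creates linear independence," *Advances in Computational Mathematics*, vol. 5, pp. 189–203, 1996.

[6] I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi, "Irreducible shallow tanh neural networks are a manifold," arXiv:2611.30553, 2026.

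[7] L. Zhang, "Linear independence of generalized neurons and related functions," arXiv:2410.03693, 2024.

[8] A. Pinkus, "Smoothness and uniqueness in ridge function representation," *Indagationes Mathematicae*, vol. 24, no. 4, pp. 725–738, 2013.

[9] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, no. 6, pp. 861–867, 1993.
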